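# Long-run demand for differentiated products with fixed-effects unobserved heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed effects (FE) methods estimate dynamic demand models by differencing out consumers' continuation values. A permanent price change moves exactly these values. This paper asks how much a panel with $T$ periods reveals about the long-run response of demand, and whether the answer deteriorates with the number of brands. For the model of Aguirregabiria (2022) with constant prices and standard switching costs or habits, I show that the long-run response is not point identified at any $T$. The worst-case length of its identified set has exact order $T\min\{T,(1-\delta)^{-1}\}\rho^{T}$, where $\delta$ is the discount factor and $\rho<1$ is an explicit function of one odds ratio that four periods identify. Neither $\rho$ nor the constants depend on the number of brands. A statistic that attains this order uses only pairwise choice frequencies and requires no dynamic programming. With promotions, depletion and general switching costs, the bounds on finite counterfactual changes still shrink exponentially, again uniformly in the number of brands.

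## 1 Introduction

Many questions that motivate dynamic demand models, such as the effect of a tax or the extent of market power, concern permanent changes in prices. The answers depend on how consumers revise their plans, and on where their choices settle once habits have adjusted. Aguirregabiria (2022), building on Aguirregabiria, Gu, and Luo (2021), shows that price sensitivity, switching costs and depletion rates can be estimated from a short panel without restricting the distribution of consumers' tastes. His *Fixed Effects (FE)* method works because a sufficient statistic removes the continuation values from the likelihood.

Two difficulties remain when the object of interest is a long-run response. First, a permanent price change alters the continuation values that the method has removed. Second, the response is an average over a fixed effect with one coordinate per brand, and a household observed for ten purchases in a category with a hundred brands never buys most of them. That paper leaves the identification of long-run elasticities open. I ask a quantitative question: *how many periods does it take to learn the long-run response, and does this number grow with the number of brands?*

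It does not grow, and in the leading case the rate has a closed form. Suppose that prices are constant and that dynamics come from a common switching cost, from brand-specific habits, or from a wider class of costs defined below. Let $\kappa$ be the largest odds ratio between the brand histories $(k,k,j,j)$ and $(k,j,k,j)$, and define

$$
\bar\lambda=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \rho=\frac{1-\sqrt{1-\bar\lambda}}{1+\sqrt{1-\bar\lambda}}. \tag{1}
$$

Proposition 1 shows that the worst-case length of the identified set for the long-run price derivative is bounded above and below by constant multiples of $T\min\{T,(1-\delta)^{-1}\}\rho^T$. The constants depend only on $\kappa$. Thus, up to a constant, a market with any number of brands is no harder than a market with two.

Proposition 2 gives sharp bounds, in terms of $\kappa$, on the ratio of long-run to short-run responses. It also describes what remains unidentified when discount factors are unknown. Proposition 3 turns to the model with promotions, depletion and general switching costs. There I do not obtain the exact rate. I prove that long-run outcomes under finite counterfactual changes are identified up to an exponentially small error, uniformly in the number of brands.

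The literature on average effects in FE models provides the closest results. Aguirregabiria and Carro (2021) point identify effects of a change in the lagged choice, which leaves continuation values unchanged. Dobronyi, Gu, and Kim (2021) characterize identified sets in dynamic logit models through moment problems. Chernozhukov, Fernández-Val, Hahn, and Newey (2013) and Davezies, D'Haultfœuille, and Laage (2021) obtain exponentially shrinking bounds in binary models, and I borrow from the latter the device of polynomial approximation. Pakel and Weidner (2023) construct outer bounds, and Beyhum, Dhaene, Pakel, and Weidner (2026) study bias decay for general average effects. Dano, Honoré, and Weidner (2026) derive moment conditions for the common parameters of the multinomial model. I am not aware of bounds in this literature that are uniform in the dimension of the fixed effect, or of an exact order for a counterfactual that changes the solution of the dynamic program.

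Formulas for long-run responses are known. Kurnaz, Michelini, Özdenören, and Sleet (2024) derive sensitivities of stationary distributions in dynamic choice models. Oh and Seo (2023) use time reversibility to show that steady-state worker flows, over all horizons, are sufficient statistics for first-order responses under arbitrary heterogeneity. The purchase-event case of Lemma 2 below is in substance their formula. My question is what can be learned from finitely many periods when the sample need not be in a steady state. The eigenvalue bound in Lemma 1 is due to Birkhoff (1957) and Hopf (1963), and one step in Proposition 3 adapts the interpolation method of Barvinok (2016).

Section 2 sets out the model, Section 3 contains the results and proofs, Section 4 discusses estimation, and Section 5 concludes.

## 2 Model

### 2.1 Basics

I use the model of Aguirregabiria (2022) and omit the consumer index. There are $J\ge2$ brands. In period $t$ the consumer buys a brand, $y_t\in\{1,\dots,J\}$, or makes no purchase, $y_t=0$. The state consists of the last brand bought, $\ell_t$, and the time since that purchase, $d_t$.

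The model has two versions. In *calendar time*, indicated by $\iota=1$, the choice $0$ is available. When $t$ counts *purchase events*, $\iota=0$, it is not.

### 2.2 Utility and prices

I hold the persistent component of prices fixed. The transitory component $e_t$ takes finitely many values, and consumers treat it as i.i.d. with distribution $G$. Up to a term common to all choices, utility is

$$
\begin{cases}
\alpha(\ell_t)-b(\ell_t,d_t)+\varepsilon_t(0) & \text{if } y_t=0,\\
\alpha(j)+\log A_{\ell_t j}(e_t)+\varepsilon_t(j) & \text{if } y_t=j>0,
\end{cases}
$$

where

$$
\log A_{kj}(e)=\gamma\,[h(\mu-p_j(e))-h(\mu)]-\beta^{sc}(k,j).
$$

The vector $\alpha\in\mathbb R^J$ is the fixed effect, $\mu$ is income, $\gamma h$ is the utility of the composite good, and $\beta^{sc}$ is the switching cost. The depletion term $b(k,d)$ is constant for $d\ge d^*$. I therefore cap duration at $d^*$ and write $d^+=\min\{d+1,d^*\}$.

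### 2.3 Consumer decision problem

With discount factor $\delta\in[0,1)$, the integrated value function solves

$$
V(k,d)=\sum_e G(e)\log Z(k,d,e),\qquad w_j=e^{\alpha(j)+\delta V(j,1)}, \tag{2}
$$

$$
Z(k,d,e)=\iota\, e^{\alpha(k)-b(k,d)+\delta V(k,d^+)}+\sum_j A_{kj}(e)\,w_j .
$$

The probability of each choice is the corresponding term of $Z$ divided by $Z$.

**ASSUMPTION 1.** *(A) The shocks $\varepsilon_t(j)$ are i.i.d. mean-zero type I extreme value, and independent of $(\alpha,\ell_1,d_1,e_1,\dots,e_T)$. (B) The distribution of this vector is unrestricted. (C) The objects $A$, $b$, $G$ and $\delta$ are known.* ■

Part (C) separates my question from the estimation of the structural parameters. Proposition 2 removes it for $\delta$.

## 3 Identification

### 3.1 Approach

The researcher knows the distribution of $(\ell_1,d_1,y_1,e_1,\dots,y_T,e_T)$. Let $L(\alpha)$ be a consumer's long-run response. The *identified set* for $\mathbb E L(\alpha)$ collects its values over all populations that generate this distribution.

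Suppose that a statistic $\Psi$ satisfies

$$
\big|\,\mathbb E[\Psi\mid \alpha,\ell_1,d_1,e_1,\dots,e_T]-L(\alpha)\big|\le\epsilon \tag{3}
$$

for every value of the conditioning variables. Then the identified set lies in $\mathbb E\Psi\pm\epsilon$. All my upper bounds take this form. The lower bounds come from pairs of observationally equivalent populations.

### 3.2 Long-run demand without duration dependence

**ASSUMPTION 2.** *Prices are constant, $b=0$, and $e^{-\beta^{sc}(k,j)}=K_{kj}c_j$, where $c_j>0$ and $K$ is symmetric and positive semidefinite.* ■

**EXAMPLE.** A nonnegative habit premium $\beta_j$ for repurchasing brand $j$ gives $K=\mathbf 1\mathbf 1'+\operatorname{diag}(e^{\beta_j}-1)$ and $c_j=1$. A nonnegative cost $\beta_j$ of switching into $j$ gives the same $K$ with $c_j=e^{-\beta_j}$. This includes a common switching cost. Costs equal to the Euclidean distance between product characteristics also satisfy the restriction. ■

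Write $A_{kj}=K_{kj}x_j$, and define

$$
H=K+\iota\operatorname{diag}(1/x_j),\qquad u_j=x_jw_j .
$$

Then $Z_k=(Hu)_k$, and $\ell_t$ is a Markov chain whose transition matrix and stationary distribution are

$$
M_{kj}=\frac{H_{kj}u_j}{(Hu)_k},\qquad \pi_k\propto u_k(Hu)_k. \tag{4}
$$

The probability of no purchase is $s_k=\vartheta_kM_{kk}$, where $\vartheta_k=\iota/(x_kH_{kk})$ does not depend on $\alpha$.

Every positive vector $u$ is generated by some fixed effect, namely $\alpha(j)=\log(u_j/x_j)-\delta\log(Hu)_j$. Since the scale of $u$ is irrelevant, I index consumers by $u$ in the simplex.

Define

$$
\kappa=\max_{k,j}\frac{H_{kk}H_{jj}}{H_{kj}^2},
$$

and define $\bar\lambda$ and $\rho$ by (1). By (4), the ratio being maximized equals the odds of the state history $(k,k,j,j)$ against $(k,j,k,j)$ for every consumer. Hence $\kappa$ is identified when $T\ge3$. With purchase events, $\log\kappa$ is the largest of the parameters

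$$
\widetilde\beta^{sc}(k,j)=\beta^{sc}(k,j)+\beta^{sc}(j,k)-\beta^{sc}(k,k)-\beta^{sc}(j,j)
$$

identified by Aguirregabiria (2022). I assume $\kappa>1$. Otherwise there is no state dependence.

Consider a permanent price change that lowers each $\log x_j$ by $\tau g_j$. With linear $h$, the vector $g$ is $\gamma$ times the direction of the price change. The *long-run response* is

$$
L=\frac{d}{d\tau}\sum_j f_j\pi_j\,\Big|_{\tau=0},\qquad |f_j|\le1,\quad |g_j|\le 1,
$$

where $\alpha$ is held fixed and the consumer solves (2) again. Here $\pi_j$ is the long-run fraction of periods in which she consumes brand $j$. With purchase events it is the brand's share of her purchases. Taking $f$ and $g$ to be indicators gives own-price and cross-price responses for brands or groups of brands.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$, and let $\Pi=\mathbf 1\pi'$. Products of two vectors are taken coordinatewise.

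**LEMMA 1.** *For every consumer, $M$ is self-adjoint in $L^2(\pi)$, the eigenvalue $1$ is simple, and all other eigenvalues lie in $[0,\bar\lambda]$. Moreover, $M_{kj}\le\kappa\pi_j$ for all $k,j$.*

*Proof.* By (4), $\pi_kM_{kj}$ is symmetric, so $M$ is self-adjoint. It is similar to $DHD$ with $D=\operatorname{diag}(\sqrt{u_k/Z_k})$, so its eigenvalues are nonnegative.

The numbers $H_{kj}/\sqrt{H_{kk}H_{jj}}$ lie in $[\kappa^{-1/2},1]$. Therefore

$$
M_{kj}M_{k'j'}\le\kappa\,M_{kj'}M_{k'j}.
$$

Summing over $j'$ and averaging over $k'$ under $\pi$ gives $M_{kj}\le\kappa\pi_j$.

Summing instead over $j\in S$ and $j'\notin S$ shows that the odds of any set $S$ in row $k$ are at most $\kappa$ times its odds in row $k'$. The total variation distance between two rows is thus at most

$$
\max_{0\le p\le1}\Big\{\frac{\kappa p}{1-p+\kappa p}-p\Big\}=\bar\lambda .
$$

It follows that $\max Mv-\min Mv\le\bar\lambda(\max v-\min v)$ for every $v$. A nonconstant eigenvector therefore has eigenvalue at most $\bar\lambda$. ■

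**LEMMA 2.** *Let $\bar\xi=(I+M)g-(1+\delta)sg$. Then*

$$
L=-\big\langle f,\ (I-\delta M)^{-1}(I-\Pi)\,\bar\xi\big\rangle. \tag{5}
$$

*Proof.* The matrix $I-\delta M$ is invertible, so $V$ is differentiable in $\tau$. Differentiating (2) gives $\dot V=\delta M\dot V-(Mg-sg)$. By (4), the derivative of $\log\pi$ equals, up to a constant vector,

$$
-g+(1+\delta)\dot V=-(I-\delta M)^{-1}\bar\xi .
$$

The constant is determined by $\sum_j\dot\pi_j=0$, which amounts to applying $I-\Pi$. ■

Let $W_T$ be the supremum of the length of the identified set for $\mathbb EL$, over all populations and all admissible $f$ and $g$.

**PROPOSITION 1.** *Let Assumptions 1 and 2 hold, in either version of the model, with $\kappa>1$.*

*(a) There are constants $0<c<C$, depending only on $\kappa$, such that for all $J\ge2$, $T\ge3$ and $\delta\in[0,1)$,*

$$
c\,T\min\Big\{T,\frac1{1-\delta}\Big\}\rho^T\ \le\ W_T\ \le\ C\,T\min\Big\{T,\frac1{1-\delta}\Big\}\rho^T .
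$$

*(b) Let $j$ belong to a pair of brands that attains $\kappa$. The lower bound holds for the own-price response of $j$. When $J=2$, a single population satisfies it for all $T$.*

*(c) If $\Pr(\ell_1=j)>0$ and $u$ has full support given $\ell_1=j$, this response is not point identified for any $T$.*

*Proof.* The symbol $\asymp$ denotes equality up to positive factors that depend only on $\kappa$. Let $\Lambda_n=\min\{n+1,(1-\delta)^{-1}\}$.

**Step 1: two expansions.** Let $\phi$ be a uniformly distributed angle, and put $\lambda(\phi)=\bar\lambda(1+\cos\phi)/2$. The rescaled Chebyshev polynomial $\chi_n$ has degree $n$ and satisfies $\chi_n(\lambda(\phi))=\cos n\phi$. On $[0,\bar\lambda]$, write

$$
\frac1{1-\lambda}=\sum_{n\ge0}a_n\chi_n(\lambda),\qquad
\frac1{(1-\lambda)(1-\delta\lambda)}=\sum_{n\ge0}b_n\chi_n(\lambda).
$$

I claim that

$$
a_n\asymp\rho^n,\qquad b_n\asymp\Lambda_n\rho^n. \tag{6}
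$$

Let $\rho_\delta$ be defined as $\rho$ in (1), with $\delta\bar\lambda$ in place of $\bar\lambda$. By the Poisson kernel formula, the $n$th Fourier coefficient of $1/(1-\delta\lambda(\phi))$ is $\rho_\delta^{|n|}/\sqrt{1-\delta\bar\lambda}$. Setting $\delta=1$ gives the claim for $a_n$.

For $b_n$, put $r=\rho_\delta/\rho$ and convolve the two sequences. For $n\ge0$,

$$
\sum_{l\in\mathbb Z}\rho^{|n-l|}\rho_\delta^{|l|}
=\rho^n\sum_{l=0}^nr^l+(\rho^n+\rho_\delta^n)\frac{\rho\rho_\delta}{1-\rho\rho_\delta}
\asymp\rho^n\min\Big\{n+1,\frac1{1-r}\Big\}.
$$

The elasticity of $\rho$ with respect to $\bar\lambda$ is $(1-\bar\lambda)^{-1/2}$. Hence $\delta^{1/\sqrt{1-\bar\lambda}}\le r\le\delta$, so $1-r\asymp1-\delta$. This proves (6).

**Step 2: the upper bound.** Define the polynomials

$$
P_0(\lambda)=\lambda,\qquad P_m(\lambda)=-a_{m-1}\lambda(1-\lambda)\chi_{m-1}(\lambda)\quad(m\ge1),
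$$

$$
Q_n(\lambda)=b_n(1-\lambda)\chi_n(\lambda)\quad(n\ge0).
$$

Their degrees are $m+1$ and $n+1$. Evaluating the two series at each eigenvalue and using Lemma 1 gives

$$
\sum_mP_m(M)=\Pi,\qquad \sum_nQ_n(M)=(I-\delta M)^{-1}(I-\Pi).
$$

By (5), for any initial brand $\ell_1$,

$$
L=-\sum_{m,n\ge0}\Big[P_m(M)\big(f\,Q_n(M)\bar\xi\big)\Big](\ell_1). \tag{7}
$$

I next bound each term of (7) without reference to $J$ or $u$. For any vector $v$, Lemma 1 and the Cauchy–Schwarz inequality give

$$
|(Mv)(\ell_1)|\le\Big(\sum_kM_{\ell_1k}^2/\pi_k\Big)^{1/2}\|v\|\le\sqrt\kappa\,\|v\|.
$$

On the spectrum, $|P_m(\lambda)/\lambda|\le a_{m-1}$, with the convention $a_{-1}=1$, and $|Q_n|\le b_n$. Multiplication by $f$ has norm at most one. Finally, $\bar\xi(\ell_t)$ is the conditional mean of the observable variable

$$
\xi_t=g(\ell_t)+g(\ell_{t+1})-(1+\delta)1\{y_t=0\}\,g(\ell_t),
$$

and $|\xi_t|\le2$. The $(m,n)$ term of (7) is therefore at most $2\sqrt\kappa\,a_{m-1}b_n$ in absolute value.

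Terms of low total degree can be estimated without bias. For nonnegative integers with $i+i'\le T-1$, the Markov property gives

$$
\mathbb E\big[f(\ell_{1+i})\,\xi_{1+i+i'}\mid u,\ell_1\big]=\big[M^i(f\,M^{i'}\bar\xi)\big](\ell_1).
$$

Let $P_{m,i}$ and $Q_{n,i'}$ be the monomial coefficients of $P_m$ and $Q_n$, and set

$$
\Psi_T=-\sum_{m+n\le T-3}\ \sum_{i,i'}P_{m,i}\,Q_{n,i'}\,f(\ell_{1+i})\,\xi_{1+i+i'}. \tag{8}
$$

Then (3) holds with

$$
\epsilon_T=2\sqrt\kappa\sum_{m+n\ge T-2}a_{m-1}b_n. \tag{9}
$$

By (6), $\epsilon_T$ is at most a constant times $\sum_{q\ge T-2}(q+1)\Lambda_q\rho^q\asymp T\Lambda_T\rho^T$. This proves the upper bound.

**Step 3: the lower bound with two brands.** Let $\{j,k\}$ attain $\kappa$, and let $f=g$ be the indicator of $j$. Consider consumers with $\ell_1=j$ whose vector $u$ is supported on $\{j,k\}$.

Write $\sigma_1=M_{kj}$ and $\sigma_2=M_{jk}$. As $u_j/u_k$ varies, $(\sigma_1,\sigma_2)$ runs over all solutions in $(0,1)^2$ of $(1-\sigma_1)(1-\sigma_2)=\kappa\sigma_1\sigma_2$. In terms of the second eigenvalue $\lambda$,

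$$
\sigma_1+\sigma_2=1-\lambda,\qquad \sigma_1\sigma_2=\frac{\lambda}{\kappa-1}. \tag{10}
$$

Each $\lambda\in(0,\bar\lambda)$ corresponds to two types, which differ by exchanging $\sigma_1$ and $\sigma_2$.

Construct populations $F_+$ and $F_-$ as follows. Draw $\phi$ with density $1\pm\cos((T+1)\phi)$ relative to the uniform distribution. Set $\lambda=\lambda(\phi)$, and choose each of the two types with probability one half.

Since $\vartheta_j$ and $\vartheta_k$ are constants, the probability of any choice history is a polynomial of degree at most $T$ in $(\sigma_1,\sigma_2)$. Its average over the two types is a symmetric polynomial. By (10), this average is a polynomial of degree at most $T$ in $\lambda$, and so it is orthogonal to $\cos((T+1)\phi)$. Hence $F_+$ and $F_-$ are observationally equivalent. They are also equivalent to $(F_++F_-)/2$, which does not depend on $T$.

For these consumers, (5) becomes

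$$
L=-\frac{\sigma_1\sigma_2}{(1-\lambda)^2}\cdot\frac{1+\lambda-(1+\delta)\vartheta_j(1-\sigma_2)}{1-\delta\lambda}.
$$

The average of $1-\sigma_2$ over the two types is $(1+\lambda)/2$. The average of $-L$ is therefore

$$
\frac{1-(1+\delta)\vartheta_j/2}{\kappa-1}\cdot\lambda(1+\lambda)\cdot\frac1{1-\lambda}\cdot\frac1{(1-\lambda)(1-\delta\lambda)}. \tag{11}
$$

The first numerator is at least $1-\vartheta_j=K_{jj}/H_{jj}$. This is at least $1/\kappa$, because $K_{jk}^2\le K_{jj}H_{kk}$.

The other three factors in (11) have nonnegative Fourier coefficients in $\phi$, and the mean of $\lambda(1+\lambda)$ is at least $\bar\lambda/2$. The gap between the mean responses of $F_+$ and $F_-$ is twice the Fourier coefficient of (11) of order $T+1$. It is thus at least a constant times

$$
\sum_{n=0}^{T+1}a_{T+1-n}\,b_n\asymp\rho^T\sum_{n=0}^{T+1}\Lambda_n\asymp T\Lambda_T\rho^T .
$$

This proves the lower bound and (b) when $J=2$.

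**Step 4: more than two brands.** When $J>2$, the populations in Step 3 lie on the boundary of the simplex, so they must be perturbed. Let $\mathbf p(u)$ be the vector of history probabilities given $\ell_1=j$. By (4) and (5), both $\mathbf p$ and $L$ extend continuously to the closed simplex.

Choose interior points $u^1,\dots,u^n$ such that the vectors $\mathbf p(u^i)$ form a basis for the span of $\mathbf p$. Move $F_\pm$ into the interior by the map $u\mapsto(1-\zeta)u+\zeta\mathbf 1/J$, and call the results $F_\pm^\zeta$. Then

$$
\int\mathbf p\,d(F_+^\zeta-F_-^\zeta)=\sum_iz_i\,\mathbf p(u^i),
$$

where every $z_i\to0$ as $\zeta\to0$. Also $\sum_iz_i=0$, since history probabilities sum to one.

Add mass $z_i$ at $u^i$ to $F_-^\zeta$ when $z_i>0$, and add mass $-z_i$ at $u^i$ to $F_+^\zeta$ when $z_i<0$. The two measures have the same total mass. After normalization they are observationally equivalent populations with finite fixed effects, and their gap converges to the one in Step 3. This completes (a) and (b).

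For (c), let $\mathcal C$ be the convex hull of the points $(\mathbf p(u),L(u))$ with $u$ interior. Their mean under a distribution with full support lies in the relative interior of $\mathcal C$. Otherwise, a supporting affine function that is not constant on $\mathcal C$ would vanish almost surely, and hence everywhere by continuity. The populations just constructed show that the direction $(\mathbf 0,1)$ is parallel to the affine hull of $\mathcal C$. The mean of $L$ can therefore move in either direction while the mean of $\mathbf p$ stays fixed. ■

With purchase events and a common switching cost equal to $1$, we have $\bar\lambda\approx0.46$ and $\rho\approx0.15$. With a cost of $2$, the values are $0.76$ and $0.34$. The bounds thus shrink much faster than the effect of an initial condition, which can decay as slowly as $\bar\lambda^T$.

The same representation shows how far the long run can be from the short run. Let $S$ be the immediate response of a consumer in steady state to an unexpected price change that lasts one period.

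**PROPOSITION 2.** *Under the conditions of Proposition 1, let $t$ count purchase events and let $f=g$ be nonconstant.*

*(a) For every population,*

$$
1\le\frac{\mathbb EL}{\mathbb ES}\le\frac1{(1-\bar\lambda)(1-\delta\bar\lambda)}\le\Big(\frac{1+\sqrt\kappa}2\Big)^2 .
$$

*For any $J$, the first two inequalities cannot be improved given $\kappa$ and $\delta$.*

*(b) Suppose instead that discount factors are unknown, and vary across consumers in $[0,1)$ without restriction. Let $\bar L(\delta)$ be the mean response under the true distribution of $u$ and a common factor $\delta$, and let $\bar L(1)$ be its limit. The identified set for the mean response contains $(\bar L(1),\bar L(0)]$ and is contained in*

$$
\big[\bar L(1)-CT^2\rho^T,\ \ \bar L(0)+CT\rho^T\big].
$$

*Proof.* A one-period change leaves $V$ unaffected, so $S=-\langle g,(I-M^2)g\rangle$. Let $\nu$ be the spectral measure of $g-\Pi g$, which is supported on $[0,\bar\lambda]$. Then

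$$
S=-\int(1-\lambda^2)\,d\nu,\qquad L=-\int\frac{1+\lambda}{1-\delta\lambda}\,d\nu .
$$

The ratio of the integrands is $1/[(1-\lambda)(1-\delta\lambda)]$, which gives the inequalities in (a). The two-brand types of Step 3 have $\nu$ concentrated at one point. Letting that point tend to $0$ or $\bar\lambda$, and using continuity when $J>2$, proves sharpness.

For (b), the data depend on $(\alpha,\delta)$ only through $u$, and every $u$ is compatible with every $\delta$. This gives the first inclusion. For given $u$, the response $L$ is nonincreasing in $\delta$. In any observationally equivalent population, the mean response therefore lies between that population's values for $\delta=0$ and $\delta\to1$. Applying Proposition 1(a) to these two values gives the second inclusion. ■

A longer panel thus removes the ambiguity due to tastes at an exponential rate. In this version of the model, it does not remove the ambiguity due to patience.

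### 3.3 Long-run demand with duration dependence and promotions

I now drop Assumption 2 and work in calendar time. The chain need not be reversible, so the argument above is unavailable.

Call an environment $(A,b,G)$ *$B$-bounded* if $|\log A_{kj}(e)|\le B$ and $|b(k,d)|\le B$ everywhere. Let $(A',b',G')$ be a counterfactual environment for the same brands, and take $d^*$ to be the larger of the two caps. The counterfactual can represent a tax, the end of promotions, or the removal of switching costs or depletion.

For an outcome $o(\ell,d,e,y)\in[0,1]$, let $D(\alpha)$ be its steady-state mean when the consumer behaves optimally in the new environment.

**PROPOSITION 3.** *Let Assumption 1 hold, and let both environments be $B$-bounded. There are $C,c>0$, depending only on $B$ and $\delta$, such that the identified set for $\mathbb ED(\alpha)$ has length at most $Ce^{-cT}$. In particular, the bound does not depend on $J$, on $d^*$, or on the number of price vectors.*

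*Proof.* In this proof, all constants depend only on $B$ and $\delta$.

**Step 1: the counterfactual as a function of $w$.** Adding a constant to $\alpha$ changes no choice, so I normalize $\sum_jw_j=1$. Substitute $e^{\alpha(j)}=w_je^{-\delta V(j,1)}$ into the two Bellman equations:

$$
V(k,d)=\sum_eG(e)\log\Big[w_ke^{-b(k,d)+\delta V(k,d^+)-\delta V(k,1)}+\sum_jA_{kj}(e)w_j\Big], \tag{12}
$$

$$
V'(k,d)=\sum_eG'(e)\log\Big[w_ke^{-b'(k,d)+\delta V'(k,d^+)-\delta V(k,1)}+\sum_jA'_{kj}(e)w_je^{\delta V'(j,1)-\delta V(j,1)}\Big]. \tag{13}
$$

These equations have a unique real solution for every $w$ in the closed simplex. To see this for (12), fix $k$ and replace the term $-\delta V(k,1)$ by $-\delta v$. The right side is then a monotone contraction, whose fixed point is continuous and nonincreasing in $v$. Exactly one value of $v$ equals the first coordinate of that fixed point.

The solution satisfies $V\ge-B$. Hence $\max V\le\log(e^{2B+\delta\max V}+e^B)$, which gives $V\le(2B+\log2)/(1-\delta)$. Given $V$, equation (13) is a $\delta$-contraction, and its solution is also bounded by a constant.

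Let $P'$ be the counterfactual transition matrix of $(\ell,d)$, and let $\bar o$ be the expected outcome in each state. Both are computed from the terms in the bracket of (13), divided by that bracket. The bounds on $V$ and $V'$ give a constant $\eta>0$ such that $P'$ moves from any state to $(j,1)$ with probability at least $\eta w_j$. The stationary distribution is therefore unique. The equation

$$
R=\bar o+P'R-\eta\Big(\sum_jw_jR(j,1)\Big)\mathbf 1 \tag{14}
$$

is a $(1-\eta)$-contraction, so it has a unique solution, bounded by $1/\eta$. Averaging (14) under the stationary distribution gives

$$
D=\eta\sum_jw_jR(j,1).
$$

This defines $D$ as a function of $w$ on the closed simplex.

**Step 2: a uniform complex extension.** Use the $\ell^1$ norm for $w$ and the supremum norm for $(V,V',R)$. At a real solution, each bracket in (12) and (13) is bounded away from zero. Under small complex perturbations, it changes by at most a constant times the size of the perturbation. The system (12)–(14) is therefore holomorphic and bounded on a complex ball of constant radius around each real solution.

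Its Jacobian with respect to $(V,V',R)$ is block triangular. The last two diagonal blocks have inverses bounded by $1/(1-\delta)$ and $1/\eta$.

For the first block, fix $k$. Let $s(d)\in[0,1]$ be the mean probability of no purchase, and let $(\mathcal SX)(d)=X(d^+)$. The linearized equation is

$$
X-\delta s\,\mathcal SX+\delta s\,X(1)=Y .
$$

The matrix $\mathcal N=(I-\delta\operatorname{diag}(s)\mathcal S)^{-1}$ is nonnegative, with norm at most $1/(1-\delta)$. We have

$$
X=\mathcal NY-\delta X(1)\,\mathcal Ns,\qquad X(1)=\frac{(\mathcal NY)(1)}{1+\delta(\mathcal Ns)(1)},
$$

so $\|X\|\le\|Y\|/(1-\delta)^2$.

Cauchy's estimates bound the off-diagonal blocks and the second derivatives. The contraction proof of the implicit function theorem, whose constants involve only these bounds, now gives a constant $r_0>0$ with the following property. Around each point of the simplex, the solution extends holomorphically to the complex $\ell^1$ ball of radius $r_0$, and the resulting $D$ is bounded by a constant. The extension is real at real arguments. By uniqueness, it agrees on the simplex with the solution in Step 1.

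**Step 3: polynomial approximation.** Fix $w^0$ in the simplex. For any other point $w$ of the simplex, the function $z\mapsto D(w^0+z(w-w^0))$ on $[0,1]$ extends to

$$
\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<r_0/2\}.
$$

The local extensions agree on overlaps by the identity theorem.

Let $\psi$ map the unit disc conformally onto $\Omega$ with $\psi(0)=0$, and put $z_1=\psi^{-1}(1)$. Write

$$
D\big(w^0+\psi(z)(w-w^0)\big)=\sum_{m\ge0}c_m(w)z^m .
$$

Cauchy's inequality bounds every $|c_m(w)|$ by one constant. Since $\psi(0)=0$, the coefficient $c_m$ involves only the Taylor terms of $D$ at $w^0$ up to order $m$. It is thus a polynomial in $w$ of degree at most $m$.

Therefore $D_n(w)=\operatorname{Re}\sum_{m\le n}c_m(w)z_1^m$ is a polynomial of degree at most $n$. On the simplex it satisfies

$$
|D_n|\le C_1,\qquad |D_n-D|\le C_1|z_1|^n,
$$

where $C_1$ and $|z_1|<1$ are constants.

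Use $\sum_jw_j=1$ to make $D_n$ homogeneous of degree $n$. With $\mathbf 1_j$ denoting the $j$th unit vector, define

$$
k_n(j_1,\dots,j_n)=\frac1{n!}\sum_{I\subseteq\{1,\dots,n\}}(-1)^{n-|I|}D_n\Big(\sum_{i\in I}\mathbf 1_{j_i}\Big).
$$

By the polarization identity, the mean of $k_n$ over $n$ independent draws from $w$ is $D_n(w)$. Moreover, $|k_n|\le C_12^nn^n/n!\le C_1(2\mathrm e)^n$.

**Step 4: independent draws from the purchase history.** When $y_t=j>0$, retain the purchase with probability $e^{-B}/A_{\ell_tj}(e_t)$. Given the fixed effect, the price path and the past, the probability that brand $j$ is bought and retained is

$$
e^{-B}w_j/Z(\ell_t,d_t,e_t).
$$

By Step 1, $Z$ is bounded above by a constant. Each period therefore yields a retained purchase with probability at least some constant $\eta_0>0$. Conditional on retention, the brand has distribution $w$, whatever the state and prices. If the process is continued beyond $T$ at arbitrary prices, the retained brands are i.i.d. draws from $w$.

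Take $n=\lfloor\eta_0T/32\rfloor$. Let $\Psi$ equal $k_n$ at the first $n$ retained brands if there are that many by period $T$, and zero otherwise. By Chernoff's inequality, the second case has probability at most $e^{-\eta_0T/8}$. Thus (3) holds for $D$ with

$$
\epsilon=C_1|z_1|^n+C_1(2\mathrm e)^ne^{-\eta_0T/8}\le C_1|z_1|^n+C_1e^{-\eta_0T/16}.
$$

Averaging over the retention decisions makes $\Psi$ a function of the data alone. ■

Step 4 relies on a particular feature of this model. A consumer who does not buy keeps consuming her last brand, so the no-purchase option carries the same fixed effect as a repurchase. No value of $\alpha$ can then make purchases arbitrarily rare.

The exponential order in Proposition 3 cannot be improved in general. Take $J=2$ under Assumption 2, and let $\Delta(\tau)$ be the difference between the long-run shares of $F_+$ and $F_-$ after a price change of size $\tau$. Step 3 of Proposition 1 gives $|\Delta'(0)|\ge c\rho^T$. Since $\|\dot V\|_\infty\le1/(1-\delta)$, differentiating (5) bounds $|\Delta''|$ by a constant that depends only on $\delta$. By Taylor's formula, $|\Delta(\tau)|\ge c'\rho^{2T}$ for some $\tau\in[0,1]$, where $c'>0$ does not depend on $T$.

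## 4 Estimation

Under Assumption 2, the sample mean of $\Psi_T$ in (8) estimates the long-run response. It is a fixed linear combination of averages of $f(\ell_t)\xi_{t'}$ over pairs of dates. Computing it takes $O(T^2)$ operations per household, whatever the number of brands, and involves no value functions.

The weights depend only on $\kappa$, $\delta$ and $T$. The proof of (9) remains valid when $\kappa$ is replaced throughout by any upper bound. The researcher therefore needs only a bound on the largest odds ratio, together with $\gamma$ to convert a price change into $g$.

Given these inputs and an i.i.d. sample of households, the usual confidence interval for $\mathbb E\Psi_T$, widened by $\epsilon_T$ on each side, has asymptotic coverage of at least its nominal level for $\mathbb EL$. This follows the bias-aware approach of Davezies, D'Haultfœuille, and Laage (2021). The monomial coefficients in (8) can grow geometrically with the degree, so a lower degree may be preferable in moderate samples. I do not study that choice.

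The statistic in Proposition 3 establishes what the data contain. I do not propose it as a practical estimator.

## 5 Conclusions

Differencing out continuation values costs little information about long-run demand when the discount factor is known. In the model with constant prices and standard switching costs or habits, one identified odds ratio determines the exact order of the worst-case loss, for any number of brands. In the model with promotions and depletion, the loss is still exponentially small, uniformly in the number of brands.

Three questions remain open. First, the exact exponent with promotions or depletion is unknown. Second, I have held regular prices fixed, and a stochastic persistent component would require recovering continuation values across price regimes. Third, I have taken the structural parameters as known. With many brands and unrestricted switching costs, their sampling error may matter more than the identification error studied here.

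## References

Aguirregabiria, V. (2022): "Dynamic demand for differentiated products with fixed-effects unobserved heterogeneity," arXiv:2205.03948.

Aguirregabiria, V., and J. Carro (2021): "Identification of average marginal effects in fixed effects dynamic discrete choice models," arXiv:2107.06141.

Aguirregabiria, V., J. Gu, and Y. Luo (2021): "Sufficient statistics for unobserved heterogeneity in structural dynamic logit models," *Journal of Econometrics*, 223, 280–311.

Barvinok, A. (2016): *Combinatorics and Complexity of Partition Functions*, Springer.

Beyhum, J., G. Dhaene, C. Pakel, and M. Weidner (2026): "Approximate operator inversion for average effects in nonlinear panel models," arXiv:2605.05037.

Birkhoff, G. (1957): "Extensions of Jentzsch's theorem," *Transactions of the American Mathematical Society*, 85, 219–227.

Chernozhukov, V., I. Fernández-Val, J. Hahn, and W. Newey (2013): "Average and quantile effects in nonseparable panel models," *Econometrica*, 81, 535–580.

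Dano, K., B. Honoré, and M. Weidner (2026): "Dynamic panel multinomial logit models," arXiv:2610.17104.

Davezies, L., X. D'Haultfœuille, and L. Laage (2021): "Identification and estimation of average marginal effects in fixed effects logit models," arXiv:2105.00879.

Dobronyi, C., J. Gu, and K. Kim (2021): "Identification of dynamic panel logit models with fixed effects," arXiv:2104.04590.

Hopf, E. (1963): "An inequality for positive linear integral operators," *Journal of Mathematics and Mechanics*, 12, 683–692.

Kurnaz, M., M. Michelini, H. Özdenören, and C. Sleet (2024): "Tax design for the long run," working paper.

Oh, R., and J. Seo (2023): "Sectoral shocks and labor market dynamics: A sufficient statistics approach," working paper.

Pakel, C., and M. Weidner (2023): "Bounds on average effects in discrete choice panel data models," arXiv:2309.09299.
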